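\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Exploration in Multimodal Sampling:\\
Annealing with Birth-Death and the Effective Number of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers for multimodal distributions use high temperatures to discover modes. Their analyses usually assume that the discovery succeeds, or that the target splits into rapidly mixing pieces whose weights survive heating. We bound the cost of exploration without such assumptions. Let $\pi\propto e^{-V}$ on $\R^d$ satisfy $\Delta V\le Ld$ and $\nabla^2V\preceq\lambda LI$, and let $\varphi$ be the Gaussian density with covariance $I/L$. We call $\M_*=\sup_{0<\beta\le1}\int\pi^\beta/\int\varphi^\beta$ the \emph{effective number of modes}. We prove that annealing with a birth-death step samples $\pi$, and estimates its normalizing constant, to accuracy $\varepsilon$ with $\M_*\,\varepsilon^{-2}\,\mathrm{poly}(d,\lambda,\log(R\sqrt L))$ evaluations of $V$, where $R$ is the radius of a ball holding most of the mass. There is no further factor exponential in the dimension or in the barrier height. A test computed from the run certifies that exploration is complete. Finally, we show that no algorithm has a better worst-case dependence on $\M_*$. In particular, the query complexity of sampling mixtures of $k$ strongly log-concave densities with condition number $\kappa\ge1+3/d$ is $k\kappa^{d/2}$, up to logarithms and a polynomial in $d$.
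\end{abstract}

\noindent\textbf{Keywords:} multimodal sampling, birth-death, exploration, sequential Monte Carlo, query complexity

\medskip
\noindent\textbf{MSC Codes:} 65C05, 65C35, 60J22, 68Q17

\section{Introduction}

Drawing samples from a density $\pi\propto e^{-V}$ on $\R^d$, given evaluations of $V$, is a basic step in Bayesian inference and statistical physics. Local Markov chains do this efficiently when $V$ is convex. When $V$ has several deep wells, a local chain stays in the first well it enters for a time exponential in the barrier height.

Tan and Lu \cite{TL} separate the multimodal problem into three tasks: finding the regions of high probability, equilibrating inside each region, and giving the regions their correct weights. They assign these tasks to a hot population, to Langevin dynamics, and to the birth-death process of \cite{LLN}. Their mean-field theorem gives exponential convergence after a time at which exploration is assumed to be complete \cite[Assumption 3.1 and Theorem 3.5]{TL}. This leaves two questions about the first task. How much work does exploration at high temperature take? And how can a sampler tell that it has finished?

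The known obstruction is entropy. A narrow mode can carry half of $\pi$ and an exponentially small share of every hot distribution \cite{WSHb}. Positive results for tempering therefore usually start from a decomposition of the target. They assume, or verify in a specific model, that each piece mixes rapidly and keeps enough weight at every temperature. For a general potential, no such decomposition is given.

We show that an upper bound on curvature can replace the decomposition. If $\Delta V\le Ld$, a well that traps particles has at least the entropy of a harmonic well of curvature $L$, up to an additive constant. This limits how much weight the well can lose on heating. The cost of exploration is then bounded by the size of the hot distribution, measured in units of one harmonic well:
\begin{equation}\label{eq:M}
\M(\beta)=\frac{\int\pi^\beta\,dx}{\int\varphi^\beta\,dx},\qquad
\M_*=\sup_{0<\beta\le1}\M(\beta),\qquad \varphi=\Nor(0,I/L).
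\end{equation}
Here $\log\M(\beta)$ is $1-\beta$ times the difference between the R\'enyi entropies of order $\beta$ of $\pi$ and $\varphi$. A mixture of $k$ translates of $\varphi$ has $\M_*\le k$, so we call $\M_*$ the effective number of modes.

\paragraph{Our contribution}
We answer both questions for a finite, discrete-time particle system that uses only values of $V$.
\begin{itemize}
\item \emph{Cost.} For every potential with curvature bounded above, annealing with birth-death samples $\pi$ at a cost that is linear in $\M_*$, polynomial in the dimension, and polylogarithmic in the size of the landscape (Theorem~\ref{thm:main}). We assume no mixture structure, local functional inequality, separation, lower bound on weights, or warm start.
\item \emph{Certificate.} The run produces an estimate of $\M_*$. Comparing it with the population size gives a test that rarely accepts an inaccurate run (Theorem~\ref{thm:test}).
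\item \emph{Optimality.} The linear dependence on $\M_*$ cannot be improved by any algorithm (Theorem~\ref{thm:lower}). For mixtures of $k$ strongly log-concave and smooth components, the model considered in \cite[Section 3.3]{TL}, both bounds are $k\kappa^{d/2}$ up to logarithms and a polynomial in $d$.
\end{itemize}

\paragraph{Related works}
Our particle system is a sequential Monte Carlo (SMC) sampler, also known as population annealing \cite{Neal,HI,DDJ}. It is not the two-temperature algorithm of \cite{TL}, and the contribution lies in its analysis. The martingale decomposition of the error is standard \cite{DM}. Eberle and Marinelli \cite{EM} control the same kind of propagator through functional inequalities for the tempered measures. Multimodal guarantees based on a partition or a mixture decomposition are given in \cite{WSHa,Sch,PJT,LS24}, and \cite{LS25} treats the case where a warm start for each mode is supplied.

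Ge, Lee and Risteski \cite{GLR} prove a polynomial bound for mixtures of translates of one strongly log-concave density. They also prove an exponential lower bound for two components of different widths. Our lower bound uses their idea of hiding a narrow Gaussian behind a wide one, and obtains the exact base of the exponential and the factor $k$. For a fixed nondegenerate potential at low temperature, the bounds in \cite{HIS,Han,Son} are polynomial in the inverse temperature. General bounds for smooth potentials are exponential in $LR^2$ \cite{Ma} or in $d$ \cite{HZ}, or treat $d$ as a constant \cite{HB}.

Our key estimate has the form of a super Poincar\'e inequality \cite{Wang} with an additional energy term. We derive it from the Gaussian logarithmic Sobolev inequality \cite{Gross}. Counting wells by subtracting a vibrational entropy from the total entropy is a classical idea in the physics of liquids and glasses \cite{SW}.

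\section{The Algorithm}

\subsection*{Notations}
\begin{itemize}
\item $\pi=e^{-V}/Z$ is the target. We identify measures with their densities and write $\pi(F)=\int F\pi\,dx$.
\item $\zeta(t)=\int_{\R^d}e^{-t|x|^2/2}dx=\zeta(1)\,t^{-d/2}$ is the Gaussian integral.
\item $L,\lambda,R$ are the constants in Assumption~\ref{asp} below, and $D=\lambda d$.
\item $N$ is the number of particles. There are $J$ iterations of $T$ moves each, where
\[
J=\bigl\lceil 2d\,\bigl(\log(R\sqrt L)+20D\bigr)\bigr\rceil,\qquad T=\lceil3000D^2\rceil .
\]
\item $n=JT$ and $\eta=1/(dT)$. The inverse temperatures are $\beta_j=e^{-\eta(n-j)}$ for $0\le j\le n$.
\item $\omega_0$ is the $C^2$ function equal to $0$ on $(-\infty,0]$, to $10t^3-15t^4+6t^5$ on $[0,1]$, and to $1$ on $[1,\infty)$.
\end{itemize}

\subsection{Algorithm outline}
One population starts at a temperature at which it covers the whole landscape, and is cooled to the target temperature. Particles move locally and accumulate weights. Between iterations, particles of low weight die and particles of high weight reproduce. Algorithm~\ref{alg} gives the procedure, and the following subsections define its parts.

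\begin{algorithm}[ht]
\caption{Annealing with birth-death}\label{alg}
\begin{algorithmic}[1]
\State Draw $x_0^1,\dots,x_0^N$ independently from $\nu=\Nor(0,I/(\beta_0L))$.
\State Set $W_0^i=\exp\{\beta_0(L|x_0^i|^2/2-U(x_0^i))\}$ and $\Gamma_0=\frac1N\sum_iW_0^i$.
\For{$s=1$ to $J$}
  \For{$i=1$ to $N$, independently}
    \State \textbf{Birth-death:} set $x\gets x_{s-1}^l$ with probability proportional to $W_{s-1}^l$, and $W\gets1$.
    \For{$j=(s-1)T+1$ to $sT$}
      \State \textbf{Cooling:} $W\gets W\cdot w_j(x)$.
      \State \textbf{Local move:} replace $x$ by a draw from $P_j(x,\cdot)$.
    \EndFor
    \State Set $(x_s^i,W_s^i)=(x,W)$.
  \EndFor
  \State Set $\Gamma_s=\Gamma_{s-1}\cdot\frac1N\sum_iW_s^i$.
\EndFor
\State \Return $\displaystyle\hat\pi=\frac{\sum_iW_J^i\delta_{x_J^i}}{\sum_iW_J^i}$, \quad $\hat Z=\zeta(L)\Gamma_J$, \quad $\displaystyle\widehat\M=\max_{0\le s\le J}\Gamma_s\,\Gamma_J^{-\beta_{sT}}$.
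\end{algorithmic}
\end{algorithm}

\subsection{Hot start}
The hottest level has to be sampled directly. For this purpose we deform $V$ slowly into a quadratic outside the ball of radius $R$:
\begin{equation}\label{eq:U}
U(x)=(1-\omega(x))V(x)+\omega(x)\Bigl(V(0)+\frac L2|x|^2\Bigr),\qquad
\omega(x)=\omega_0\Bigl(\frac{\log(|x|/R)}{20D}\Bigr).
\end{equation}
The population follows the unnormalized densities $u_j=e^{-\beta_jU}/\zeta(\beta_jL)$. The initial weight is $u_0/\nu$.

\subsection{Within-temperature updates}
The kernel $P_j$ is a lazy random-walk Metropolis step. With probability $1/2$ it stays at $x$. Otherwise it proposes
\[
y=x+\frac{\xi}{10D\sqrt{\beta_jL}},\qquad \xi\sim\Nor(0,I),
\]
and accepts with probability $\min\{1,u_j(y)/u_j(x)\}$. Thus $P_j$ is self-adjoint on $L^2(u_j)$, with spectrum in $[0,1]$.

\subsection{Birth-death process}
The birth-death equation of \cite{LLN} removes mass at a rate equal to $\log(\rho/\pi)$ minus its mean. When $\rho\propto\pi^\beta$, this rate is a multiple of $V$ minus its mean, and the solution stays in the tempered family; see also \cite{CCK}. No density estimate is therefore needed. The weight for one cooling step is
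\begin{equation}\label{eq:w}
w_j=\frac{u_j}{u_{j-1}}=\exp\Bigl\{\frac{\eta d}2-(\beta_j-\beta_{j-1})U\Bigr\}.
\end{equation}

\section{Theoretical Analysis}

\subsection{Main results}

Fix an accuracy $\varepsilon\in(0,1/4]$. We take $d\ge10$. Lower dimensions are covered by appending independent $\Nor(0,1/L)$ coordinates, which does not change $\M(\beta)$.

\begin{assumption}\label{asp}
The potential $V$ is $C^2$, and for some $L>0$ and $\lambda\ge1$,
\[
\Delta V\le Ld,\qquad \nabla^2V\preceq\lambda LI\qquad\text{on }\R^d.
\]
The radius $R$ satisfies $\pi(|x|>R)\le\varepsilon$ and $R\sqrt L\ge\sqrt d+\sqrt{2\log(1/\varepsilon)}$.
\end{assumption}

Every $C^2$ potential with an $L$-Lipschitz gradient satisfies the curvature conditions with $\lambda=1$. No lower bound on the Hessian is required. Note also that $\M_*$ is defined through the bound $L$ on the \emph{average} eigenvalue of the Hessian. The largest eigenvalue enters the cost only polynomially.

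Adding a constant $c$ to $V$ multiplies $\Gamma_s$ by $e^{-c\beta_{sT}}$. It changes neither the particles nor $\hat\pi$, $\hat Z/Z$ and $\widehat\M$. After rescaling space, we may therefore assume in the analysis that
\begin{equation}\label{eq:norm}
L=1,\qquad Z=\zeta(1),\qquad\text{so that }\hat Z/Z=\Gamma_J .
\end{equation}
The first lemma collects the properties of the deformed potential.

\begin{lemma}\label{lem:U}
\emph{(a)} A probability density whose potential is $C^2$ with Laplacian at most $Ld$ is bounded by $1/\zeta(L)$.

\emph{(b)} Under Assumption~\ref{asp} and \eqref{eq:norm}, the function $U$ is $C^2$, tends to infinity at infinity, and satisfies
\begin{equation}\label{eq:Ubounds}
U\ge0,\qquad \Delta U\le d+1,\qquad |\nabla U|^2\le8\lambda U .
\end{equation}
Moreover $u_0\le2\nu$, and with $m=\int u_n$,
\begin{equation}\label{eq:masses}
\int u_j\le2\M_*\quad(0\le j\le n),\qquad \int|u_n-\pi|\le2\varepsilon,\qquad |m-1|\le\varepsilon .
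\end{equation}
\end{lemma}

The conditions \eqref{eq:Ubounds} are preserved when $U$ is replaced by $\beta U(\cdot/\sqrt\beta)$. An inequality derived from them therefore holds at all temperatures. The next lemma is the inequality we need. The measure $u$ in it is not normalized.

\begin{lemma}\label{lem:entropy}
Let $U\in C^2(\R^d)$ satisfy $\Delta U\le d+1$, and let $u=e^{-U}/\zeta(1)$. Every compactly supported Lipschitz function $g$ satisfies
\begin{equation}\label{eq:entropy}
\int\Bigl(5+\frac d2-U\Bigr)g^2u\;\le\;d\int|\nabla g|^2u+e^5\Bigl(\int|g|u\Bigr)^2 .
\end{equation}
\end{lemma}

To interpret \eqref{eq:entropy}, let $g$ approximate the indicator of a deep well, so that the gradient term is negligible. If the well has small $u$-mass, its mean energy must exceed $d/2$. By \eqref{eq:w}, such a well loses $u$-mass on cooling. A well that matters at the target temperature must therefore have had substantial $u$-mass at all hotter levels. The proof works with functions in place of wells, so wells never have to be defined.

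The same inequality holds for the Metropolis chain.

\begin{lemma}\label{lem:metropolis}
Let $U\in C^2(\R^d)$ satisfy \eqref{eq:Ubounds} and tend to infinity at infinity, and suppose that $u=e^{-U}/\zeta(1)$ is integrable. Let $q$ be the density of $\Nor(0,(10D)^{-2}I)$, and put $\bar U=\min\{U,9D\}$ and
\[
\Dir(f)=\frac12\iint(f(x)-f(y))^2\min\{u(x),u(y)\}\,q(y-x)\,dx\,dy .
\]
Every bounded measurable function $f$ satisfies
\begin{equation}\label{eq:metropolis}
\int\Bigl(2+\frac d2-\bar U\Bigr)f^2u\;\le\;1400\,dD^2\,\Dir(f)+1400\Bigl(\int|f|u\Bigr)^2 .
\end{equation}
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds and that $N\ge10^4(J+1)^2\M_*/\varepsilon^2$. Then for every measurable $F$ with $|F|\le1$, the output of Algorithm~\ref{alg} satisfies
\[
\E\,|\hat Z/Z-1|\le3\varepsilon,\qquad \E\,|\hat\pi(F)-\pi(F)|\le6\varepsilon .
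\]
The law of a point drawn from $\hat\pi$ is within total variation distance $3\varepsilon$ of $\pi$. For the smallest such $N$, the number of evaluations of $V$ is at most
\begin{equation}\label{eq:cost}
C\,\M_*\,\frac{\lambda^2d^5\bigl(\lambda d+\log(R\sqrt L)\bigr)^3}{\varepsilon^2},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:main} covers all three tasks of \cite{TL}, starting from no information about the modes. It does not say that any of the chains $P_j$ mixes. Their spectral gaps may be exponentially small in $LR^2$.

The number $\M_*$ is usually unknown. Its estimate $\widehat\M$ is computed from particles that may have missed a mode. The next theorem shows that the estimate can be relied on nevertheless.

\begin{theorem}\label{thm:test}
Suppose that Assumption~\ref{asp} holds, and let $\delta\in(0,1)$. Say that a run is \emph{accepted} if
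\begin{equation}\label{eq:test}
\widehat\M\le K:=\frac{\varepsilon^2\delta^2N}{10^5(J+1)} .
\end{equation}
For every $N$, and every measurable $F$ with $|F|\le1$,
\[
\Pb\Bigl(\{\text{the run is accepted}\}\cap\bigl\{|\hat Z/Z-1|>3\varepsilon\text{ or }|\hat\pi(F)-\pi(F)|>6\varepsilon\bigr\}\Bigr)\le\delta .
\]
If $N\ge10^6(J+1)^2\M_*/(\varepsilon^2\delta^3)$, the run is accepted with probability at least $1-\delta$.
\end{theorem}

In particular, fix any region of target mass greater than $6\varepsilon$. The probability that the run is accepted with no particle in that region is at most $\delta$.

\subsection{Proof of Main Theorem}

The three lemmas are proved in Appendix~\ref{app}. Throughout this subsection we use the normalization \eqref{eq:norm}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $Q_jf=w_j\,P_jf$. Since $P_j$ preserves $u_j$,
\begin{equation}\label{eq:flow}
\int(Q_jf)\,u_{j-1}=\int f\,u_j .
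\end{equation}
Let $f_n=1$ and $f_{j-1}=Q_jf_j$. Then $f_j(x)$ is the expected final weight of a particle started at $x$ on level $j$. These functions are nonnegative, and they are bounded because $U\ge0$ gives $w_j\le e^{\eta d/2}$. By \eqref{eq:flow}, $\int f_ju_j=m$ for every $j$.

\medskip
\noindent\emph{1. A second moment bound at all temperatures.}
We claim that
\begin{equation}\label{eq:A}
A_j:=\int f_j^2u_j\le1400\,m^2\le2200\qquad(0\le j\le n).
\end{equation}
Fix $j\ge1$, put $v=P_jf_j$, and let $\|\cdot\|$ be the norm of $L^2(u_j)$. Then
\[
A_{j-1}=\int w_j^2v^2u_{j-1}=\int w_jv^2u_j,\qquad \int v\,u_j=m .
\]
Write $\bar U=\min\{\beta_jU,9D\}$. Since $\beta_j-\beta_{j-1}\ge(\eta-\eta^2/2)\beta_j$, equation \eqref{eq:w} gives $w_j\le e^y$ with $y=\eta(d/2-\bar U)+\eta^2\bar U/2$. We have $|y|\le9D\eta\le1$, and hence
\[
w_j\le1+y+y^2\le1+\eta\Bigl(\frac d2-\bar U\Bigr)+82D^2\eta^2\le1-\eta+\eta\Bigl(2+\frac d2-\bar U\Bigr).
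\]

Change variables to $\sqrt{\beta_j}\,x$. The measure $u_j$ becomes the measure $u$ of Lemma~\ref{lem:metropolis} for the potential $\beta_jU(\cdot/\sqrt{\beta_j})$, and the proposal of $P_j$ becomes $q$. In particular $\Dir(v)=2\langle v,(I-P_j)v\rangle$. Since $1400\,dD^2\eta\le1/2$, the lemma yields
\[
A_{j-1}\le(1-\eta)\|v\|^2+\tfrac12\Dir(v)+1400\,\eta m^2 .
\]
For $p\in[0,1]$ we have $2p^2(1-p)\le1-p^2$. The spectral theorem therefore gives $0\le\Dir(v)\le A_j-\|v\|^2$. As $1/2\le1-\eta$, we conclude that
\[
A_{j-1}\le(1-\eta)A_j+\eta\cdot1400\,m^2 .
\]
Now $A_n=m\le1400\,m^2$, because $3/4\le m\le5/4$. Backward induction proves \eqref{eq:A}.

\medskip
\noindent\emph{2. The error as a martingale.}
Put $\Gamma_{-1}=1$ and
\[
\gamma_s(f)=\frac{\Gamma_{s-1}}N\sum_{i=1}^NW_s^if(x_s^i),\qquad 0\le s\le J,
\]
so that $\gamma_s(1)=\Gamma_s$ and $\gamma_J=\Gamma_J\hat\pi$. Let $\mathcal F_s$ be the history through iteration $s$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{s-1}$, the pairs $(x_s^i,W_s^i)$ are independent and identically distributed. By construction, $\E\gamma_0(f)=\int fu_0$, and for $s\ge1$,
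\[
\E[\gamma_s(f)\mid\mathcal F_{s-1}]=\gamma_{s-1}\bigl(Q_{(s-1)T+1}\cdots Q_{sT}f\bigr).
\]
With \eqref{eq:flow} this gives $\E\gamma_s(f)=\int fu_{sT}$. By \eqref{eq:masses} and $\M_*\ge\M(1)=1$,
\begin{equation}\label{eq:EGamma}
\E\Gamma_s\le2\M_*\qquad(-1\le s\le J).
\end{equation}

Let $|F|\le1$, and set $F_s=Q_{sT+1}\cdots Q_nF$, with $F_J=F$. Then $|F_s|\le f_{sT}$, and $\gamma_s(F_s)$ is a martingale with mean $\int Fu_n$. Thus
\begin{equation}\label{eq:mart}
\gamma_J(F)-\int Fu_n=\sum_{s=0}^JX_s,\qquad X_s=\gamma_s(F_s)-\E[\gamma_s(F_s)\mid\mathcal F_{s-1}] .
\end{equation}
All weights $W_s^i$ are at most $2$. For $s=0$ this is $u_0\le2\nu$, and for $s\ge1$ it follows from $W_s^i\le e^{T\eta d/2}=e^{1/2}$. Conditional independence now gives
\begin{equation}\label{eq:var}
\E[X_s^2\mid\mathcal F_{s-1}]
\le\frac{\Gamma_{s-1}^2}N\,\E\bigl[(W_s^1)^2f_{sT}(x_s^1)^2\mid\mathcal F_{s-1}\bigr]
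\le\frac2N\,\Gamma_{s-1}Y_s ,
\end{equation}
where $Y_s=\E[\gamma_s(f_{sT}^2)\mid\mathcal F_{s-1}]$. By \eqref{eq:A}, $\E Y_s=A_{sT}\le2200$.

\medskip
\noindent\emph{3. Conclusion.}
By \eqref{eq:var}, \eqref{eq:EGamma} and the Cauchy--Schwarz inequality,
\[
\E|X_s|\le\E\sqrt{2\Gamma_{s-1}Y_s/N}\le\sqrt{2\,\E\Gamma_{s-1}\,\E Y_s/N}\le100\sqrt{\M_*/N}.
\]
Summing over $s$, we obtain
\begin{equation}\label{eq:L1}
\E\Bigl|\gamma_J(F)-\int Fu_n\Bigr|\le100(J+1)\sqrt{\M_*/N}.
\end{equation}
The right-hand side is at most $\varepsilon$. Together with \eqref{eq:masses}, this gives $\E|\gamma_J(F)-\pi(F)|\le3\varepsilon$. The choice $F=1$ proves the bound on $\hat Z$. The bound on $\hat\pi(F)$ follows from
\begin{equation}\label{eq:selfnorm}
|\hat\pi(F)-\gamma_J(F)|\le|1-\Gamma_J| .
\end{equation}
A draw $x$ from $\hat\pi$ satisfies $|\E F(x)-\pi(F)|\le6\varepsilon$ for all $|F|\le1$, which is the total variation bound. Finally, the algorithm evaluates $V$ at most $N(JT+1)+1$ times, which gives \eqref{eq:cost}.
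\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The relations \eqref{eq:A}, \eqref{eq:mart} and \eqref{eq:var} hold for every $N$, even if $\M_*=\infty$. Let $B=3K/\delta$ and
\[
S(F)=\sum_{s=0}^J\mathbf 1\{\Gamma_{s-1}\le B\}\,X_s .
\]
The summands are martingale differences, so \eqref{eq:var} gives
\[
\E S(F)^2\le\frac{4400\,B(J+1)}N\le\frac{\varepsilon^2\delta}4 .
\]
By Chebyshev's inequality, $|S(F)|\le\varepsilon$ and $|S(1)|\le\varepsilon$ outside an event of probability $\delta/2$. Also $\Pb(\Gamma_J>3/\delta)\le m\delta/3\le\delta/2$.

Consider an accepted run outside these two events. By the definition of $\widehat\M$,
\[
\Gamma_s\le\widehat\M\,\Gamma_J^{\beta_{sT}}\le B\qquad(0\le s\le J),
\]
and $\Gamma_{-1}=1\le\widehat\M\le B$. Hence every indicator in $S$ equals one. By \eqref{eq:mart} and \eqref{eq:masses}, $|\gamma_J(F)-\pi(F)|\le3\varepsilon$ and $|\Gamma_J-1|\le3\varepsilon$. With \eqref{eq:selfnorm}, this proves the first claim.

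For the second claim, the assumption on $N$ gives $K\ge10(J+1)\M_*/\delta$. By \eqref{eq:EGamma} and Markov's inequality, $\Pb(\max_{0\le s\le J}\Gamma_s>K/2)\le0.4\,\delta$. By \eqref{eq:L1} and $m\ge3/4$,
\[
\Pb(\Gamma_J<1/2)\le400(J+1)\sqrt{\M_*/N}\le0.1\,\delta .
\]
Outside these events $\widehat\M\le K$.
\end{proof}

\subsection{Further discussion}

We now show that the factor $\M_*$ is necessary. Let $\mathcal C(k,\kappa)$ be the class of mixtures of at most $k$ densities whose potentials $V_i$ are $C^2$ with $\kappa^{-1}I\preceq\nabla^2V_i\preceq I$. Its members satisfy the curvature conditions with $L=\lambda=1$ and have $\M_*\le k\kappa^{d/2}$; see Section~\ref{ex:mix}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge10$, $k\ge2$ and $\kappa\ge1+3/d$. Consider a randomized algorithm that makes at most $Q$ adaptive queries to $(V,\nabla V,\nabla^2V)$. Suppose that its output is within total variation distance $1/10$ of $\pi\propto e^{-V}$ whenever $\pi\in\mathcal C(k,\kappa)$ and $\int|x|\pi\le(dk\kappa)^C$. Then
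\[
Q+1\ge\frac{k\kappa^{d/2}}{60}.
\]
\end{theorem}

\begin{proof}
\emph{1. The targets.} Set
\[
\sigma^2=\frac\kappa{1+1/d},\qquad a=1-\sigma^{-2}\in[1/d,1],\qquad r^2=\frac{1+2/d}\kappa<1 .
\]
Let $H=dk\kappa$, $A=C_1H$ and $\rho^2=2H(H+A+1)$, where $C_1$ is a large absolute constant. For $1\le i\le k-1$, put $c_i=(12i\rho/a)\,e_1$ and $p_i=\Nor(c_i,\sigma^2I)/(k-1)$. Let $p=\sum_ip_i$.

Choose $i$ uniformly. Independently, choose $z\in\R^d$ with a uniform direction and, independently of the direction, $\log|z|$ uniform on $[\log\rho,\log\rho+1]$. Let $\varphi_z=\Nor(c_i+z,I)$. Completing the square gives
\[
t(x):=\log\frac{\varphi_z(x)}{p_i(x)}=t_*-\frac a2\Bigl|x-c_i-\frac za\Bigr|^2,\qquad t_*=\frac{|z|^2}{2a\sigma^2}+b,
\]
where $b=d\log\sigma+\log(k-1)\in[0,H]$. Define the target by
\[
e^{-V}=p+\varphi_z\,\omega_0(t+A+1).
\]
It equals $p$ outside the closed ball $S=\{t\ge-A-1\}$. Also $1\le\int e^{-V}\le2$. Hence $\pi\le p+\varphi_z$, and the first moment of $\pi$ is at most $H^C$ for a suitable $C$.

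\emph{2. Membership in the class.} Let $h(t)=e^t(1-\omega_0(t+A+1))$. Then
\[
e^{-V}=\varphi_z+p_i\,(1-h(t))+\sum_{l\ne i}p_l .
\]
The function $h$ vanishes for $t\ge-A$, and $h,h',h''$ are $O(e^t)$. Furthermore $|\nabla t|^2=2a(t_*-t)$ and $\nabla^2t=-aI$. The Hessian of $\log(1-h(t(x)))$ therefore has norm $O(e^{-A}(1+t_*+A))$. Since $t_*$ and $d\kappa$ are bounded by fixed polynomials in $A$, this norm is at most $1/(d\kappa)$ when $C_1$ is large. The potential of $p_i$ has Hessian $(1+1/d)\kappa^{-1}I$. Thus the potential of $p_i(1-h(t))$ has Hessian between $\kappa^{-1}I$ and $r^2I$, and $\pi\in\mathcal C(k,\kappa)$.

\emph{3. The ball $S$ is heavy and hard to hit.} The $\varphi_z$-mass of $\{t<-A\}$ is at most $e^{-A}\int p_i$. Hence $\pi(S)\ge(1-e^{-A})/2\ge0.4$.

The center of $S$ is $c_i+z/a$. Its squared radius, divided by $|z/a|^2$, is
\[
\sigma^{-2}+\frac{2a(b+A+1)}{|z|^2}\le\sigma^{-2}+\frac1{d\kappa}=r^2 .
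\]
For a fixed point $x$ to lie in $S$, three things must happen.
\begin{itemize}
\item We need $|x-c_i|<6\rho/a$. This holds for at most one index $i$.
\item The angle between $z$ and $x-c_i$ must be at most $\arcsin r$. This has probability at most $r^{d-1}$, because the convex hull of that cap of the unit sphere lies in a ball of radius $r$.
\item We need $a|x-c_i|/|z|\in[1-r,1+r]$. This has probability at most $\min\{1,\log\frac{1+r}{1-r}\}\le3r$.
\end{itemize}
Consequently
\[
\Pb(x\in S)\le\frac{3r^d}{k-1}\le\frac{18}{k\kappa^{d/2}} .
\]

Run the algorithm on the potential $-\log p$, with the same random bits as on $V$. The queries and the output of this run are independent of $(i,z)$. The two runs agree unless one of these queries lies in $S$. The output on $V$ therefore lies in $S$ with probability at most $18(Q+1)/(k\kappa^{d/2})$. The assumed accuracy requires this probability to be at least $0.3$.
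\end{proof}

By Markov's inequality, Theorem~\ref{thm:main} applies to the same class with $\log R=O(\log(dk\kappa))$ at constant accuracy. The query complexity of the class is therefore $k\kappa^{d/2}$, up to a factor $\mathrm{poly}(d,\log k,\log\kappa)$. Taking $\kappa=1+3/d$ shows that a cost of order $\M_*$ is necessary also when $\M_*$ is only polynomial in $d$.

\section{Examples}

We bound $\M_*$ for three families of targets.

\subsection{Example 1: Mixtures with components of different shapes}\label{ex:mix}

Let $\pi=\sum_{i=1}^k\alpha_i\pi_i$, where $\pi_i\propto e^{-V_i}$ has mode $\mu_i$ and
\[
0\prec H_i\preceq\nabla^2V_i\preceq\lambda LI,\qquad \Delta V_i\le Ld .
\]
The Hessian of $V$ is a weighted average of the matrices $\nabla^2V_i$, minus the covariance of the vectors $\nabla V_i$ under the same weights. So $V$ satisfies the curvature conditions. Lemma~\ref{lem:U}(a) gives
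\[
\pi_i(x)\le\zeta(L)^{-1}e^{-(x-\mu_i)^TH_i(x-\mu_i)/2}.
\]
Since $y\mapsto y^\beta$ is subadditive,
\[
\M_*\le\sum_{i=1}^k\Bigl(\frac{L^d}{\det H_i}\Bigr)^{1/2}.
\]
This bound involves neither the weights nor the positions of the modes.
\begin{itemize}
\item If all components are translates of $\varphi$, then $\M_*\le k$. The cost is linear in $k$ and does not depend on the smallest weight.
\item If $\pi\in\mathcal C(k,\kappa)$, then $\M_*\le k\kappa^{d/2}$.
\item Suppose that the components are Gaussian with unknown precisions $I+E_i$, where $\|E_i\|_{\rm op}\le1/2$, $|\tr E_i|\le\tau$ and $\|E_i\|_F^2\le\tau$. Take $L=1+\tau/d$ and $\lambda=3/2$. Since $\log\det(I+E_i)\ge\tr E_i-\|E_i\|_F^2$, we get $\M_*\le ke^{3\tau/2}$. The cost is polynomial when $\tau=O(\log d)$.
\end{itemize}

\subsection{Example 2: Gaussian smoothing of an arbitrary measure}

Let $\pi=\mu*\Nor(0,I)$, where $\mu$ is any probability measure supported on a union of compact sets $S_1,\dots,S_k$. Then $\nabla^2V\preceq I$. Let $\mathsf w(S)=\E\sup_{z\in S}\langle\xi,z\rangle$ be the Gaussian width, with $\xi\sim\Nor(0,I)$. We use the inequality
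\[
\E\exp\sup_{z\in S}\bigl(\langle\xi,z\rangle-|z|^2/2\bigr)\le e^{\mathsf w(S)}
\]
of Tsirelson and Vitale \cite{Vitale}. Since $\pi(x)\le\max_l\sup_{z\in S_l}\varphi(x-z)$, applying it to $\sqrt\beta\,S_l$ gives
\[
\M_*\le\sum_{l=1}^ke^{\mathsf w(S_l)} .
\]
For instance, let $\mu$ be supported on a $1$-Lipschitz image of $[0,\ell]^r$, with $\ell$ an integer. By the Sudakov--Fernique comparison, the image of each unit cube has width at most $r$. Hence $\M_*\le(e\ell)^r$. The exponent is the intrinsic dimension, and the ambient dimension enters the cost only polynomially.

\subsection{Example 3: A fixed energy at low temperature}

Let $V=E/\theta$ with $0<\theta\le1$, where $E$ is $C^2$ and $\nabla^2E\preceq L_0I$. Suppose that
\[
E(x)-\min E\ge\frac\alpha2\operatorname{dist}(x,S)^2
\]
for a set $S$ of $k$ points. Nothing is assumed about the other local minima or about the saddles. With $L=L_0/\theta$, Lemma~\ref{lem:U}(a) gives
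\[
\pi(x)\le\zeta(L)^{-1}e^{-\alpha\operatorname{dist}(x,S)^2/(2\theta)},\qquad\text{so}\qquad \M_*\le k(L_0/\alpha)^{d/2}.
\]
The same pointwise bound shows that $R$ can be chosen independently of $\theta$. The cost is therefore $O(\log^3(1/\theta))$ as $\theta\to0$, whereas the bounds of \cite{HIS,Han,Son} are polynomial in $1/\theta$.

\section{Limitations and Further Work}

\begin{itemize}
\item The constants and the power of $d$ in \eqref{eq:cost} are far from practical. Much of the loss comes from the small random-walk steps and the slow deformation \eqref{eq:U}. We expect gradient-based moves to reduce it.
\item The bound is optimal in the worst case over targets with a given $\M_*$, but not for each target. For a strongly log-concave density $\M_*$ can be exponential in $d$, although a promise of log-concavity makes sampling easy. For the same reason we do not recover the result of \cite{GLR} for translates of a general non-Gaussian density. Tails heavier than Gaussian can make $\M_*$ infinite.
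\item The algorithm and the test \eqref{eq:test} need valid values of $L$, $\lambda$ and $R$. The test says nothing about a mode sharper than these values allow.
\end{itemize}
The Laplacian bound serves to give every trapped population the entropy of a harmonic well. Comparable entropy bounds relative to other reference wells, or on discrete state spaces, would lead to other effective numbers of modes and could remove some of these limitations.

\appendix
\section{Proof of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:U}}

\begin{proof}
(a) Write the density as $e^{-V}$. For each $x$, the function $y\mapsto V(x+y)-L|y|^2/2$ is superharmonic. Its mean over any sphere centered at $0$ is therefore at most $V(x)$. Applying Jensen's inequality on each sphere gives $1=\int e^{-V}\ge e^{-V(x)}\zeta(L)$.

(b) By (a) and \eqref{eq:norm}, $V\ge0$. The Hessian bound gives
\[
0\le V\bigl(x-\nabla V(x)/\lambda\bigr)\le V(x)-\frac{|\nabla V(x)|^2}{2\lambda}.
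\]
Thus $|\nabla V|^2\le2\lambda V$, and $\sqrt{2V}$ is $\sqrt\lambda$-Lipschitz. Since $\pi(|x|\le R)\ge1/2$, some point of that ball has $\pi\ge\varphi/2$. At this point $V\le R^2/2+\log2\le R^2$. It follows that $\sqrt{2V(0)}\le3\sqrt\lambda R$.

Write $V_\infty=V(0)+|x|^2/2$. For $|x|\ge R$ we now have
\[
0\le V,\,V_\infty\le8\lambda|x|^2,\qquad |\nabla V_\infty-\nabla V|\le5\lambda|x| .
\]
Put $\ell=20D$. From $|\omega_0'|\le2$ and $|\omega_0''|\le6$ we get $|\nabla\omega|\le2/(\ell|x|)$ and $|\Delta\omega|\le2d/(\ell|x|^2)$. Both derivatives vanish for $|x|\le R$. Hence
\[
\Delta U\le d+2\nabla\omega\cdot\nabla(V_\infty-V)+(V_\infty-V)\Delta\omega\le d+\frac{20\lambda+16\lambda d}\ell\le d+1 .
\]
On $[0,1]$ we have $\omega_0'=30t^2(1-t)^2$, $\omega_0\ge t^3$ and $1-\omega_0\ge(1-t)^3$. Therefore $\omega_0'\le30\min\{\sqrt{\omega_0},\sqrt{1-\omega_0}\}$, and for $|x|\ge R$,
\[
|\nabla\omega|\,|V_\infty-V|\le\frac{30}{\ell|x|}\max\bigl\{\sqrt\omega\,V_\infty,\sqrt{1-\omega}\,V\bigr\}\le\frac{30}\ell\sqrt{8\lambda U}\le\sqrt{2\lambda U}.
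\]
By concavity of the square root, $(1-\omega)|\nabla V|+\omega|\nabla V_\infty|\le\sqrt{2\lambda U}$ as well. This proves \eqref{eq:Ubounds}.

Outside the ball of radius $R_1=Re^\ell$ we have $U=V_\infty\ge|x|^2/2$. Also $\beta_0=e^{-J/d}\le R_1^{-2}$. Hence $u_0/\nu=\exp\{\beta_0(|x|^2/2-U)\}\le e^{1/2}$ everywhere.

Finally, $U\ge\min\{V,|x|^2/2\}$ gives $\int u_j\le\M(\beta_j)+1\le2\M_*$. It also gives $0\le u_n\le\pi+\varphi$, while $u_n=\pi$ on $\{|x|\le R\}$. Both $\pi$ and $\varphi$ have mass at most $\varepsilon$ outside this ball, the latter by Gaussian concentration. The remaining bounds in \eqref{eq:masses} follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

\begin{proof}
By homogeneity, assume that $\int g^2u=1$, and put $\psi=g\sqrt u$. Let $\varphi$ be the standard Gaussian density. Gross's inequality \cite{Gross} states that $\int f^2\log(f^2)\,\varphi\le2\int|\nabla f|^2\varphi$ whenever $\int f^2\varphi=1$. Taking $f=\psi/\sqrt\varphi$ and integrating by parts gives
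\[
\int\psi^2\log\psi^2+\log\zeta(1)\le2\int|\nabla\psi|^2-d .
\]
With $a^2=\int|\nabla\psi|^2$, this reads
\begin{equation}\label{eq:LSI}
\int(\log g^2-U)\,g^2u\le2a^2-d .
\end{equation}

Let $b^2=\int|\nabla g|^2u$. Since $\nabla\psi=\sqrt u\,\nabla g-\psi\nabla U/2$, another integration by parts yields
\[
a^2=\int\sqrt u\,\nabla g\cdot\nabla\psi+\frac14\int\psi^2\Delta U\le ab+\frac{d+1}4 .
\]
Insert $ab\le a^2/(d+2)+(d+2)b^2/4$ and rearrange. Since $d\ge10$,
\[
2a^2\le\frac{d+2}2+\frac{(d+2)^2}{2(d+1)}\,b^2\le\frac d2+1+d\,b^2 .
\]
Together with \eqref{eq:LSI}, this gives
\begin{equation}\label{eq:floor}
\int g^2\log(g^2)\,u+\int\Bigl(\frac d2-U\Bigr)g^2u\le1+d\,b^2 .
\end{equation}
Equivalently, the entropy of the density $g^2u$ is at least that of $\varphi$ minus $1+d\,b^2$.

Let $c=\int|g|u$. Apply Jensen's inequality to $\log(1/|g|)$ under the probability density $g^2u$, and then use $\log y\le y-1$ with $y=e^5c^2$. This gives
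\[
\int g^2\log(g^2)\,u\ge-\log c^2\ge6-e^5c^2 .
\]
Substituting into \eqref{eq:floor} proves \eqref{eq:entropy}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:metropolis}}

\begin{proof}
We smooth $f$, cut it off at high energy, and apply Lemma~\ref{lem:entropy}. All norms are taken with respect to $u$. By \eqref{eq:Ubounds}, $\sqrt U$ is $\sqrt{2\lambda}$-Lipschitz. The set $\Omega=\{U\le9D\}$ is compact.

\emph{Smoothing.} Let $\tilde q$ be the density of $\Nor(0,h^2I)$, where $h^{-2}=(1+1/d)(10D)^2\le110D^2$. Take $x\in\Omega$ and $y\in\R^d$, and put $t=\lambda\sqrt d\,|y-x|$. Then
\[
U(y)-U(x)\le6\sqrt{2\lambda D}\,|y-x|+2\lambda|y-x|^2\le9t+t^2,\qquad
\frac{\tilde q(y-x)}{q(y-x)}\le e^{1/2-50t^2}.
\]
Since $1/2+9t-49t^2<\log3$ for all $t$,
\begin{equation}\label{eq:dom}
u(x)\,\tilde q(y-x)\le3\min\{u(x),u(y)\}\,q(y-x)\qquad(x\in\Omega).
\end{equation}

Let $\tilde f=f*\tilde q$ and $\mathcal D(x)=\int(f(y)-f(x))^2\tilde q(y-x)\,dy$. For a unit vector $e$ and $\xi\sim\Nor(0,I)$,
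\[
\partial_e\tilde f(x)=h^{-1}\,\E\bigl[(f(x+h\xi)-f(x))\langle\xi,e\rangle\bigr].
\]
The Cauchy--Schwarz inequality gives $|\nabla\tilde f|^2\le h^{-2}\mathcal D$ and $(\tilde f-f)^2\le\mathcal D$. By \eqref{eq:dom},
\begin{equation}\label{eq:smooth}
\int_\Omega(\tilde f-f)^2u\le6\,\Dir(f),\qquad
\int_\Omega|\nabla\tilde f|^2u\le660D^2\Dir(f),\qquad
\int_\Omega|\tilde f|u\le3\|f\|_1 .
\end{equation}

\emph{Cutoff.} Let $\chi=\min\{1,\frac12(3-\sqrt{U/D})_+\}$. It equals $1$ on $\{U\le D\}$, vanishes outside $\Omega$, and satisfies $|\nabla\chi|^2\le1/(2d)$ almost everywhere. The function $g=\chi\tilde f$ is Lipschitz with compact support. By \eqref{eq:smooth}, $\|g\|_1\le3\|f\|_1$ and
\[
d\int|\nabla g|^2u\le2d\int_\Omega|\nabla\tilde f|^2u+\int_\Omega\tilde f^2u\le(1320\,dD^2+12)\,\Dir(f)+2\|f\|_2^2 .
\]

\emph{Comparison.} Put $G=5+d/2-U$. Since $5+d/2\le D$, we have $G\le0$ wherever $\chi<1$. It follows that $5+d/2-\bar U\le G\chi^2$ everywhere. On $\Omega$ we have $|G|\le9D$. Let $\varrho=\|g-\chi f\|_2$, so that $\varrho^2\le6\,\Dir(f)$. Then
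\[
\int G\,(\chi^2f^2-g^2)\,u\le9D\varrho\,(2\|f\|_2+\varrho)\le\|f\|_2^2+82D^2\varrho^2\le\|f\|_2^2+492D^2\Dir(f).
\]
Adding this to the bound on $\int Gg^2u$ from Lemma~\ref{lem:entropy}, we obtain
\[
\int\Bigl(5+\frac d2-\bar U\Bigr)f^2u\le3\|f\|_2^2+(1320\,dD^2+492D^2+12)\,\Dir(f)+9e^5\|f\|_1^2 .
\]
For $d\ge10$ the coefficient of $\Dir(f)$ is at most $1400\,dD^2$, and $9e^5<1400$. This proves \eqref{eq:metropolis}.
\end{proof}

\end{document}
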